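\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\quad}
\newcommand{\pf}{\par\smallskip\noindent Proof: }
\newcommand{\done}{\hfill$\Box$\par}
\begin{document}

\begin{center}
{\LARGE Aperiodicity of Real Polytopic Polynomial Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.6cm
\noindent Abstract: A polynomial matrix is called aperiodic if the roots of its determinant are real and simple. We prove that a real $n\times n$ polytopic polynomial matrix with determinant of constant degree is robustly aperiodic if and only if certain two-parameter subfamilies are. The number two is independent of $n$ and is optimal for $n\ge2$. The result yields a finite, exact test on the vertex determinants, and robust aperiodicity of rational interval matrices turns out to be coNP-complete.

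\section{Introduction}

Many robustness problems can be settled on a small part of the uncertain family. Four polynomials decide Hurwitz stability of a real interval polynomial \cite{Khar}, and the edges decide root location for a polytope of polynomials \cite{Bart}. No reduction of this kind exists for general multilinear families \cite{Ack}. For polytopes of $n\times n$ matrices with $n\ge3$, Hurwitz stability requires faces of dimension $2n-4$ \cite{Cobb}. Kokame and Mori \cite{Mori} treated interval polynomial matrices. Wang, Wang and Yu \cite{WWY} (see also \cite{WWZY}) then allowed the entries to range over independent polytopes of polynomials. For an open simply connected stability region, they reduced the problem to a set $\epsilon_{\A}$ in which one entry in each row and column moves on a segment and the others sit at vertices. This set has dimension $n$.

A classical requirement that no open region expresses is aperiodicity, which asks that all roots be real and distinct. It rules out oscillatory modes. For an undamped system $M\ddot x+Kx=0$ with nonsymmetric $K$, negative simple roots of $\det(sM+K)$ rule out flutter and divergence. The scalar problem is well understood. Soh and Berger \cite{Soh} gave a two-polynomial test for interval polynomials with negative roots, and polytopes of polynomials are governed by interlacing \cite{Fell,Ded,CS}. Polyak \cite{Pol} studied robust aperiodicity of matrices. For polytopic polynomial matrices, the best reduction we know comes from applying \cite{WWY} to thin strips around the real axis. It decides whether all roots are real, and it is $n$-dimensional.

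We ask how much of $\epsilon_{\A}$ is needed for aperiodicity. For real coefficients and a determinant of constant degree, the answer is that only two entries have to move at a time, whatever the size of the matrix (Theorem 1). One moving entry is not enough. The two-parameter problems can be solved explicitly, which gives a test on vertex determinants alone (Theorem 2). If multiple real roots are allowed, the same testing set can fail, but every neighbourhood of it suffices (Theorem 3). We then extend the theorem of Soh and Berger to matrices (Theorem 4) and determine the complexity of the problem for interval matrices (Theorem 5).

The proof in \cite{WWY} uses the linearity of the determinant in each row and column. We also use Jacobi's identity, which factors the Rayleigh differences of a determinant. These differences are central to work of Br\"and\'en \cite{Bra} on stable polynomials, and their factorization to work of Al Ahmadieh and Vinzant \cite{AV} on principal minors. Here the factorization forces a collision of two roots inside a cube of parameters to extend to the boundary of the cube.

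\section{Preliminaries}

All coefficients are real unless stated otherwise.

\head{Definition 1} A nonzero polynomial is \emph{real-rooted} if all its roots are real, and \emph{aperiodic} if they are real and simple. The roots of a real-rooted polynomial $p$ of degree $N$ are written $r_1(p)\le\dots\le r_N(p)$. For a square polynomial matrix, these notions refer to its determinant. A set has one of these properties if each of its members does.

\head{Definition 2} Let $K_{ij}$, $1\le i,j\le n$, be nonempty finite sets of polynomials in $s$. Let $\mathcal P_{ij}$ be the convex hull of $K_{ij}$, and let $E_{ij}$ be the union of the segments $[p,q]$ with $p,q\in K_{ij}$. The corresponding \emph{polytopic polynomial matrix} is
$$\A=\{(p_{ij})_{n\times n}:\ p_{ij}\in\mathcal P_{ij}\}.$$
A \emph{vertex} of $\A$ has every entry in its set $K_{ij}$. An \emph{edge} (a \emph{square}) is a subfamily in which one entry (two entries) varies over such a segment and each other entry is fixed in its set $K_{ij}$.

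\medskip
As in \cite{WWY}, we assume
\begin{equation}\label{deg}
\deg\det A=N\qquad\text{for all }A\in\A .
\end{equation}
The leading coefficients of the determinants then have a common sign, and the roots are bounded and vary continuously.

\head{Definition 3} The testing set $\sigma_{\A}$ is the union of all edges and of those squares whose two varying entries lie in different rows and different columns.

\medskip
Thus $\sigma_{\A}\subset\epsilon_{\A}$, and $\sigma_{\A}$ has dimension at most two.

\head{Definition 4} A polynomial $f(s,t_1,\dots,t_l)$ is \emph{determinantal} if
$$f=\det\Big(A_0(s)+\sum_{i=1}^l t_i\,x_i(s)y_i(s)^T\Big)$$
for a polynomial matrix $A_0$ and polynomial vectors $x_i,y_i$. With $\partial_i=\partial/\partial t_i$, its \emph{Rayleigh differences} are
$$\Delta_{ij}=\partial_if\,\partial_jf-f\,\partial_i\partial_jf\qquad(i\ne j).$$

Choosing one segment for each entry of $\A$ gives a determinantal polynomial on $[0,1]^{n^2}$. Fixing some of the parameters keeps it determinantal. Conversely, let $X,Y$ have columns $x_i,y_i$, and let $T=\operatorname{diag}(t_i)$. A Schur complement gives
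\begin{equation}\label{border}
f=\det\begin{pmatrix}A_0&X&0\\0&I&T\\Y^T&0&I\end{pmatrix}.
\end{equation}
So every determinantal polynomial on a box comes from a polytopic polynomial matrix, and it is affine in each $t_i$.

\head{Lemma 1} Let $p_1,\dots,p_m$ be real-rooted of degree $N$, with leading coefficients of one sign, and let $P$ be their convex hull.

(a) $P$ is aperiodic if and only if $r_k(p_a)<r_{k+1}(p_b)$ for all $a,b$ and all $1\le k<N$. In that case the intervals $[\min_a r_k(p_a),\max_a r_k(p_a)]$ are disjoint, and the $k$-th one contains $r_k(p)$ for every $p\in P$.

(b) $P$ is real-rooted if and only if $r_k(p_a)\le r_{k+1}(p_b)$ for all $a,b$ and all $1\le k<N$.

In particular, $P$ has either property as soon as all the segments $[p_a,p_b]$ have it.

\pf Part (b) is the common interlacing theorem \cite{Fell,Ded,CS}. We include the argument for its strict form (a).

Suppose the inequalities hold. On each of the $N+1$ components of the complement of the stated intervals, all $p_a$ have the same strict sign, and these signs alternate. Hence every $p\in P$ has exactly one root in each interval.

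Conversely, suppose $q_\tau=(1-\tau)p_a+\tau p_b$ is aperiodic for $\tau\in[0,1]$. Let $I_k$ be the interval traced by $r_k(q_\tau)$. A point $s\in I_k\cap I_{k+1}$ would be a root for two different values of $\tau$, hence for all $\tau$. The disjoint closed sets $\{\tau:r_j(q_\tau)=s\}$ would then cover $[0,1]$, and two of them would be nonempty. This is impossible, so $I_k$ lies strictly to the left of $I_{k+1}$.\done

\head{Lemma 2} If $f$ is determinantal, then $\Delta_{ij}$ is a product of two real polynomials that do not involve $t_i,t_j$ and are affine in each remaining parameter.

\pf This is Jacobi's identity; compare \cite[Theorem 3.1]{AV}. Let $t_i$ occupy position $(a_i,b_i)$ in (\ref{border}), and let $M_{ab}$ denote the cofactors. Then $\partial_if=M_{a_ib_i}$ and $\Delta_{ij}=M_{a_ib_j}M_{a_jb_i}$. Each of the last two cofactors omits the row of one of $t_i,t_j$ and the column of the other.\done

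\section{Main Results}

\subsection{Polytopic Polynomial Matrices}

\head{Theorem 1} Under assumption (\ref{deg}), $\A$ is aperiodic if and only if $\sigma_{\A}$ is aperiodic.

\medskip
The proof rests on the cases of two and three parameters. Let $f$ be affine in each parameter and of degree $N$ in $s$ on the cube $[0,1]\times Q$, where $Q=[0,1]^{l-1}$ and $l\in\{2,3\}$. Write $t=(t_1,w)$ and
$$f^0(s,w)=f(s,0,w),\qquad f^1(s,w)=f(s,1,w).$$
When these polynomials are real-rooted, denote their roots by $r^0_k(w)$ and $r^1_k(w)$.

Suppose $f$ is aperiodic on the boundary of the cube but not on the whole cube. Apply Lemma 1(a) to the segments $[0,1]\times\{w\}$, and then the intermediate value theorem on $Q$. After replacing $t_1$ by $1-t_1$ if necessary, we obtain an index $k$ such that
\begin{equation}\label{meet}
r^0_k<r^1_{k+1}\ \text{ on }\partial Q,\qquad r^0_k=r^1_{k+1}\ \text{ at some interior point of }Q .
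\end{equation}

For $l=3$, put
$$Z=\{(s,w)\in\R^3:\ f^0(s,w)=f^1(s,w)=0\}.$$
The difference $\Delta_{1j}$ does not depend on $t_1$ or $t_j$. Evaluating it at $t_1=0$ gives
\begin{equation}\label{res}
\Delta_{1j}=f^1\,\partial_jf^0-f^0\,\partial_jf^1\qquad(j=2,3).
\end{equation}
Thus $\Delta_{12}(s,t_3)$ and $\Delta_{13}(s,t_2)$ vanish at every complex common zero of $f^0$ and $f^1$.

\head{Lemma 3} If $f$ is determinantal in three parameters, then no nonempty compact subset of $Z$ is open in $Z$.

\pf Suppose $Z_0$ is such a subset. Choose $(s_0,w_0)\in Z_0$ with $s_0$ maximal, and write $w_0=(\tau_2,\tau_3)$.

Assume first that $\Delta_{12}(s_0,\cdot)\equiv0$. At $s=s_0$ write $f^i=a_i(t_3)+t_2b_i(t_3)$ with $a_i,b_i$ affine. By (\ref{res}), $a_1b_0-a_0b_1\equiv0$. If $b_0(\tau_3)=b_1(\tau_3)=0$, then $f^0$ and $f^1$ vanish on the line $t_3=\tau_3$. Otherwise some $b_i(\tau_3)\ne0$. Being affine, this $b_i$ has no zero on one of the two half-lines starting at $\tau_3$, and over that half-line $t_2=-a_i/b_i$ solves both equations. In either case $Z$ contains an unbounded connected set through $(s_0,w_0)$. Since $Z_0$ is open and closed in $Z$, it contains this set, contrary to compactness. The case $\Delta_{13}(s_0,\cdot)\equiv0$ is symmetric.

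So both $\Delta_{12}(s,\cdot)$ and $\Delta_{13}(s,\cdot)$ are nonzero polynomials at $s=s_0$, and hence for all $s$ near $s_0$. The holomorphic map
$$F_s=(f^0(s,\cdot),f^1(s,\cdot)):\ \C^2\to\C^2$$
therefore has finitely many zeros at $s=s_0$. An isolated zero of such a map has positive local degree, so it persists under small perturbations. Hence for real $s>s_0$ close to $s_0$, the map $F_s$ has a zero $w(s)\in\C^2$, with $w(s)\to w_0$ as $s\to s_0$.

The coordinates of $w(s)$ are roots of $\Delta_{13}(s,\cdot)$ and $\Delta_{12}(s,\cdot)$. By Lemma 2, each of these nonzero polynomials is a product of two real factors of degree at most one. So $w(s)$ is real and $(s,w(s))\in Z$. As $Z_0$ is open in $Z$, this point lies in $Z_0$ for $s$ close to $s_0$. This contradicts the maximality of $s_0$.\done

\head{Lemma 4} Let $f$ be determinantal and of constant degree on $[0,1]^3$. If $f$ is aperiodic on the boundary of the cube, then it is aperiodic on the cube.

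\pf Otherwise (\ref{meet}) holds. The set
$$Z_0=\{(s,w):\ w\in Q,\ s=r^0_k(w)=r^1_{k+1}(w)\}\subset Z$$
is then nonempty and compact, and it lies over the interior of $Q$. The roots of $f^0$ and $f^1$ are simple and continuous on $Q$. So near a point of $Z_0$, every zero of $f^0$ satisfies $s=r^0_k(w)$, and every zero of $f^1$ satisfies $s=r^1_{k+1}(w)$. Thus $Z_0$ is open in $Z$, contrary to Lemma 3.\done

\head{Lemma 5} Let $f(s,t_1,t_2)$ be affine in each parameter, of degree $N$ on $[0,1]^2$, and aperiodic on the four sides. Write $f_a$ for the polynomial at a corner $a$. Then $f$ is aperiodic on $[0,1]^2$ if and only if
\begin{equation}\label{ray}
f_b(s)f_d(s)>f_a(s)f_c(s)\quad\text{on}\quad J=\{s:\ r_{k+1}(f_c)\le s\le r_k(f_a)\}
\end{equation}
for all $1\le k<N$ and all ordered pairs $(a,c)$ of opposite corners, where $b,d$ are the other two corners. If $f$ is affine in $(t_1,t_2)$ jointly, then every $J$ is empty.

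\pf Put $r_0=-\infty$ and $r_{N+1}=+\infty$. For $s\in J$ and $e\in\{b,d\}$, Lemma 1(a) applied to the sides gives
$$r_{k-1}(f_a)<r_k(f_e)<r_{k+1}(f_c)\le s\le r_k(f_a)<r_{k+1}(f_e)<r_{k+2}(f_c).$$
After changing the sign of $f$ if necessary, we therefore have $f_b,f_d>0$ and $f_a,f_c\le0$ on $J$. In the jointly affine case $f_a+f_c=f_b+f_d$, so $J$ is empty.

Suppose (\ref{ray}) fails. It holds at the endpoints of $J$, where $f_af_c=0$. Hence $f_bf_d=f_af_c$ at some $s\in J$. By symmetry take $a=(0,0)$, $b=(0,1)$, $c=(1,1)$, $d=(1,0)$. The affine functions $f^0(s,\cdot)$ and $f^1(s,\cdot)$ are proportional and change sign, so they have a common zero $\tau\in(0,1)$. Now $s$ lies between $r_k(f_b)$ and $r_k(f_a)$, and also between $r_{k+1}(f_c)$ and $r_{k+1}(f_d)$. Lemma 1(a) gives $s=r^0_k(\tau)=r^1_{k+1}(\tau)$. By the same lemma, the segment $t_2=\tau$ is not aperiodic.

Conversely, suppose $f$ is not aperiodic on the square. By (\ref{meet}), we may assume $s=r^0_k(\tau)=r^1_{k+1}(\tau)$ for some $s,k,\tau$. By Lemma 1(a), there are corners $a=(0,\alpha)$ and $c=(1,\gamma)$ with $r_{k+1}(f_c)\le s\le r_k(f_a)$. They are opposite, because the side $t_2=\alpha$ is aperiodic. Since $f^0(s,\cdot)$ and $f^1(s,\cdot)$ have the common zero $\tau$, we have $f_bf_d=f_af_c$ at $s$. So (\ref{ray}) fails.\done

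\medskip\noindent Proof of Theorem 1: Only sufficiency needs an argument. Let $\sigma_{\A}$ be aperiodic. If the two varying entries of a square share a row or a column, the determinant is jointly affine in them, and the square is aperiodic by Lemma 5. Hence all squares are aperiodic.

Choose a segment with endpoints in $K_{ij}$ for each entry. The faces of $[0,1]^{n^2}$ of dimension at most two are aperiodic. Let $d\ge3$, and suppose all faces of dimension $d-1$ are aperiodic. Through a given point of a $d$-dimensional face, let three of its free coordinates run over $[0,1]$ and fix the others. The boundary of this cube lies in faces of dimension $d-1$, so the given point is aperiodic by Lemma 4. By induction, every matrix with entries in the sets $E_{ij}$ is aperiodic.

Finally, the determinant is affine in each entry. By the last sentence of Lemma 1, we can enlarge $E_{ij}$ to $\mathcal P_{ij}$, one entry at a time, without losing aperiodicity.\done

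\head{Theorem 2} Under assumption (\ref{deg}), $\A$ is aperiodic if and only if its vertices are aperiodic and the following conditions hold for $1\le k<N$.

(i) If the vertices $V,W$ differ in one entry, then $r_k(V)<r_{k+1}(W)$.

(ii) Suppose the vertices $V,W$ differ in exactly two entries, lying in different rows and different columns. Let $V',W'$ be obtained by exchanging one of these entries between $V$ and $W$. Then
$$\det V'(s)\det W'(s)>\det V(s)\det W(s)\quad\text{whenever}\quad r_{k+1}(W)\le s\le r_k(V).$$

\pf Let the vertices be aperiodic. By Lemma 1(a), condition (i) says that the edges are aperiodic. Given this, Lemma 5 shows that (ii) says that the squares in $\sigma_{\A}$ are aperiodic. Now apply Theorem 1.\done

\head{Remark 1} The ranges of different roots may overlap in an aperiodic family. The matrices $\left(\begin{smallmatrix}t_1&1\\1&t_2\end{smallmatrix}\right)$ with $|t_i|\le2$ always have two distinct real eigenvalues, and these fill $[-3,1]$ and $[-1,3]$. So aperiodicity cannot be decided by separating the root ranges, or by passing to the convex hull of the vertex determinants.

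\head{Remark 2} Edges are not enough for any $n\ge2$. The determinant of
$$\begin{pmatrix}2s-t_1&s+\frac13\\[2pt] s-\frac13&2s-t_2\end{pmatrix},\qquad |t_1|,|t_2|\le1,$$
has discriminant $4(t_1^2-t_1t_2+t_2^2-\frac13)$. This is positive on the boundary and negative at the centre. An identity block extends the example to larger $n$.

Edges also fail for ordinary interval matrices. Consider
$$\begin{pmatrix}t_1&1+\varepsilon&1-\varepsilon\\1-\varepsilon&t_2&1+\varepsilon\\1+\varepsilon&1-\varepsilon&0\end{pmatrix},\qquad |t_1|,|t_2|\le1 .$$
For $\varepsilon=0$ the matrix is symmetric. It then has a multiple eigenvalue only if a shift by a multiple of $I$ has rank one, which forces $t=0$. So the eigenvalues on the boundary remain real and simple for small $\varepsilon>0$. At the centre they are $2$ and $-1\pm i\sqrt3\,\varepsilon$.

\head{Remark 3} By (\ref{border}), Theorem 1 covers every box of parameters that enter a real polynomial matrix through terms of rank one, provided the degree is constant. For rank two, even the whole boundary is insufficient. The following example is modelled on Ackermann's \cite{Ack}. For $t\in[-1,1]^l$ and $h=s+t_1+\dots+t_l$,
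$$\det\begin{pmatrix}\frac12&h&t^T\\ h&-1&0\\ t&0&I\end{pmatrix}=t^Tt-\tfrac12-h^2 .$$
This polynomial is affine in each $t_i$, and it is aperiodic exactly when $t^Tt>\frac12$. So it is aperiodic on the boundary of the cube, but it has nonreal roots at the centre.

Real coefficients are also necessary. Take $x_1=(1,0)^T$, $x_2=(1,1)^T$ and $x_3=(1,i)^T$. The Hermitian matrix $H=\sum_jt_jx_jx_j^*$ is scalar only at $t=0$. Hence $\det(sI+H)$ is aperiodic at every point of $[-1,1]^3$ except the centre.

\subsection{Multiple Real Roots}

Theorem 1 becomes false if ``aperiodic'' is replaced by ``real-rooted''. Let
$$B=\begin{pmatrix}5&1&2\\2&5&1\\1&2&5\end{pmatrix},\qquad B^{-1}=\frac1{104}\begin{pmatrix}23&-1&-9\\-9&23&-1\\-1&-9&23\end{pmatrix},$$
and let $f=\det\big(s(I-T)+(s-1)TB\big)$, where $T=\operatorname{diag}(t)$ and $t\in[0,1]^3$. This polynomial is determinantal. Its coefficient of $s^3$ is a convex combination of $1$ and the principal minors of $B$, so it is positive.

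If all $t_i<1$, the roots are $\lambda/(1+\lambda)$, where $\lambda$ runs over the eigenvalues of $(I-T)^{-1}TB$. When some $t_i=0$, these eigenvalues are $0$ and those of a $2\times2$ matrix with nonnegative off-diagonal product, so they are real. If all $t_i>0$, the roots are $1/(1+\mu)$, where $\mu$ runs over the eigenvalues of $B^{-1}T^{-1}(I-T)$. For the same reason, they are real when some $t_i=1$. By continuity the whole boundary is real-rooted. The centre is not, since $B$ has nonreal eigenvalues.

An arbitrarily small thickening of the testing set repairs this failure.

\head{Theorem 3} Under assumption (\ref{deg}), $\A$ is real-rooted if and only if some neighbourhood of $\sigma_{\A}$ in $\A$ is real-rooted.

\head{Lemma 6} Let $f$ be determinantal and of constant degree on $[0,1]^3$. If $f$ is real-rooted on a relatively open subset $\Omega$ of the cube that contains its boundary, then it is real-rooted on the cube.

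\pf Suppose not. We write $f_s$ for $\partial f/\partial s$.

\smallskip
\emph{Step 1: reduction to an irreducible polynomial.} Some irreducible factor $h$ of $f$ in $\R[s,t]$ has a nonreal root at a point of the cube. It involves all three parameters, since otherwise that root would persist up to the boundary. As $f$ is affine in each parameter, $f=c(s)h$. Replace $f$ by $h$. The hypotheses on the degree and on $\Omega$ are preserved. Each $\Delta_{ij}$ is divided by $c^2$, so over $\R(s)$ it still splits into factors of degree at most one in the third parameter. This is all we shall use of the determinantal form.

Now $f$ is irreducible over $\R(s)$ by Gauss's lemma, and $f(s_0,\cdot)\not\equiv0$ for every real $s_0$. Also $\Delta_{ij}\ne0$, since otherwise $f$ would divide $\partial_if\,\partial_jf$.

We claim that, for $t\in\Omega\cap(0,1)^3$ and real $s_0$,
\begin{equation}\label{grad}
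f(s_0,t)=f_s(s_0,t)=0\quad\Longrightarrow\quad\partial_if(s_0,t)=0\quad(i=1,2,3).
\end{equation}
Otherwise $\phi(s)=-f(s,t)/\partial_if(s,t)$ has a zero of order at least two at $s_0$. For small real $\varepsilon$ of a suitable sign, the equation $\phi(s)=\varepsilon$ then has a nonreal solution near $s_0$. This solution is a root of $f$ at the point of $\Omega$ obtained by adding $\varepsilon$ to $t_i$, a contradiction.

\smallskip
\emph{Step 2: the structure of $Z$.} Call $\rho=(\rho_2,\rho_3)\in\R(s)^2$ a \emph{branch} if $f(s,t_1,\rho(s))\equiv0$ and $\rho(s)$ is interior to $Q$ for some real $s$. The roots of $\Delta_{13}$ in $t_2$ and of $\Delta_{12}$ in $t_3$ are finitely many elements of $\R(s)$. A pair of them solves $f^0=f^1=0$ either identically or for only finitely many $s$. By (\ref{res}), there are thus finitely many branches. Moreover, apart from finitely many values of $s$, every point of $Z$ over the interior of $Q$ has the form $(s,\rho(s))$ for a branch $\rho$. Each exceptional value of $s$ contributes a proper algebraic subset of the $w$-plane. So the projection of $Z$ to that plane is nowhere dense in $Q$.

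For a branch $\rho$, the function $u_\rho(s,t_1)=f_s(s,t_1,\rho(s))$ is affine in $t_1$. Suppose it vanishes identically. Applying (\ref{grad}) for $s$ in an interval and small $t_1>0$, we find that $\partial_2f$ and $\partial_3f$ vanish identically at $(s,t_1,\rho(s))$. Then $f=(t_2-\rho_2)(t_3-\rho_3)\,\partial_2\partial_3f$, contrary to irreducibility.

Hence $u_\rho(\cdot,t_1)\equiv0$ for at most one value of $t_1$. Shrink the range of $t_1$ slightly and rescale it to $[0,1]$. This preserves all our hypotheses, the set $Z$ and the branches. We may therefore assume that $u_\rho(\cdot,0)$ and $u_\rho(\cdot,1)$ are nonzero rational functions for every branch.

\smallskip
\emph{Step 3: a branch along which two roots cross.} By Lemma 1(b), after reflecting $t_1$ if necessary, there is a $k$ such that $\delta=r^0_k-r^1_{k+1}$ is positive somewhere on $Q$. By the same lemma, $\delta\le0$ near $\partial Q$. So $U=\{\delta>0\}$ is a nonempty open set whose closure is interior to $Q$.

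Let $O$ be the unbounded component of $\R^2\setminus\overline U$. The set $\R^2\setminus\overline O$ is bounded and contains $U$. Let $G$ be one of its components. In the plane, every component of the complement of a closed connected set has connected boundary (Brouwer's property, a form of unicoherence). Thus $\partial G$ is connected. Also $\partial G\subset\partial O\subset\overline U$, and the zero set of $\delta$ is nowhere dense by Step 2. It follows that $\delta$ vanishes at each point of $\partial G$ and takes both signs in every neighbourhood of that point.

The function $r^0_k$ is not constant on $\partial G$. Indeed, if it had the constant value $s_0$, then $f^0(s_0,\cdot)$ and $f^1(s_0,\cdot)$ would vanish on $\partial G$. These polynomials are affine in each variable, hence harmonic. They would vanish on $G$, and so identically, contrary to Step 1.

Therefore $r^0_k$ takes infinitely many values on $\partial G$. By Step 2, there are a branch $\rho$ and an infinite set $S\subset\R$ with
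$$\rho(s)\in\partial G,\qquad s=r^0_k(\rho(s))=r^1_{k+1}(\rho(s))\qquad(s\in S).$$
Remove from $S$ the finitely many zeros of $u_\rho(\cdot,0)\,u_\rho(\cdot,1)$. Both roots are then simple. Their indices differ by one, so $u_\rho(s,0)\,u_\rho(s,1)<0$ on $S$.

\smallskip
\emph{Step 4: following the multiple root.} The equation $u_\rho(s,t_1)=0$ defines a rational function $t_1=\rho_1(s)$, with $0<\rho_1<1$ on $S$. Put $\Gamma=(\rho_1,\rho_2,\rho_3)$. Wherever $\Gamma$ is defined, $f=f_s=0$ at $(s,\Gamma(s))$.

Start at a point of $S$ and increase $s$. The roots of $f$ are bounded on the cube, so $\Gamma(s)$ must reach the boundary. Just before it first does so, it lies in $\Omega\cap(0,1)^3$. By (\ref{grad}), the rational functions $\partial_if(s,\Gamma(s))$ vanish on an interval, and hence identically. With $z_i=t_i-\rho_i(s)$ we obtain
$$f=a_1z_2z_3+a_2z_1z_3+a_3z_1z_2+a_0z_1z_2z_3,\qquad a_j\in\R(s).$$
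Thus $\Delta_{12}=a_1a_2z_3^2$ and $\Delta_{13}=a_1a_3z_2^2$. In particular $a_1a_2a_3\ne0$.

Choose $s_0\in S$ at which all $a_j$ are finite and $a_1a_2a_3\neq0$, and put $w_0=\rho(s_0)$. At the points $(r^0_k(w),w)$ with $w$ near $w_0$, identity (\ref{res}) reads
$$f^1\,\partial_2f^0=a_1a_2z_3^2 .$$
Since $\partial_2f^0(s_0,w_0)=-a_3(s_0)\rho_1(s_0)\ne0$, the function $f^1(r^0_k(w),w)$ does not take both signs near $w_0$. On the other hand, $s_0$ is a simple root of $f^1(\cdot,w_0)$. So this function equals $\delta(w)$ times a continuous factor that is nonzero at $w_0$. By Step 3 it does take both signs, a contradiction.\done

\medskip\noindent Proof of Theorem 3: Suppose some member of $\A$ has a nonreal root. Applying Lemma 1 entry by entry, we find such a member with all entries in the sets $E_{ij}$. It belongs to a product of segments, parametrized by $[0,1]^{n^2}$. Fix $\eta>0$, and call a coordinate \emph{inner} if it lies in $[\eta,1-\eta]$. Among the points of this cube with a nonreal root, choose one with the fewest inner coordinates.

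It has at most two. Otherwise, apply Lemma 6 to three of them, with $\Omega=[0,1]^3\setminus[\eta,1-\eta]^3$. This gives a point with a nonreal root and fewer inner coordinates.

Suppose it has two, and that they belong to one row or column. Let them run over $[0,1]^2$, where $f$ is jointly affine. Take a root $z$ with the largest imaginary part over this square. By minimality, the boundary of the square is real-rooted, so $z$ occurs at an interior point. The real-affine map $t\mapsto f(z,t)$ from $\R^2$ to $\C$ is invertible, since otherwise it would vanish on a line meeting the boundary. But then $z+i\varepsilon$ is a root at a nearby point for small $\varepsilon>0$, a contradiction.

The chosen point is therefore within $\eta$, in each coordinate, of a point representing a member of $\sigma_{\A}$. As $\eta$ is arbitrary, no neighbourhood of $\sigma_{\A}$ is real-rooted. The converse is immediate.\done

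\head{Corollary 1} Fix $N$ and polynomials $a_{ij},b_{ij}$. For bounds $\alpha_{ij}<\beta_{ij}$, let $\A$ be defined by $K_{ij}=\{a_{ij}+\alpha_{ij}b_{ij},\,a_{ij}+\beta_{ij}b_{ij}\}$. For almost all bounds that satisfy (\ref{deg}), $\A$ is real-rooted if and only if $\sigma_{\A}$ is.

\pf The exceptional bounds form a semialgebraic set, so it suffices to show that this set has no interior point. At an interior point, the testing sets for all nearby bounds would be real-rooted. They cover a neighbourhood of $\sigma_{\A}$ in $\A$. By Theorem 3, $\A$ would be real-rooted, so the point would not be exceptional.\done

\subsection{Interval Polynomial Matrices}

Let $\mathcal B$ consist of all $n\times n$ matrices with entries $\sum_{\nu=0}^m q_{ij}^\nu s^\nu$, where the coefficients $q_{ij}^\nu\in[\underline q_{ij}^\nu,\overline q_{ij}^\nu]$ vary independently. Put
$$p_{ij}^-=\underline q_{ij}^0+\overline q_{ij}^1s+\underline q_{ij}^2s^2+\cdots,\qquad
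p_{ij}^+=\overline q_{ij}^0+\underline q_{ij}^1s+\overline q_{ij}^2s^2+\cdots,$$
with the bounds alternating. Let $\mathcal B^\pm\subset\mathcal B$ be the polytopic polynomial matrix with $K_{ij}=\{p_{ij}^-,p_{ij}^+\}$.

\head{Theorem 4} Suppose $\deg\det A=N$ for all $A\in\mathcal B$. Then every member of $\mathcal B$ has only negative simple roots if and only if every member of $\sigma_{\mathcal B^\pm}$ does.

\pf Suppose $\sigma_{\mathcal B^\pm}$ has this property. By Theorem 1, $\mathcal B^\pm$ is aperiodic. Its determinants are convex combinations of vertex determinants, and the latter have one common strict sign on $[0,\infty)$. So all roots in $\mathcal B^\pm$ are negative.

Now enlarge the segments $[p^-_{ij},p^+_{ij}]$ to the full interval polynomials, one entry at a time. With the other entries fixed, let $d_p$ be the determinant when the current entry is $p$. By Lemma 1(a), there are points $\xi_0<\dots<\xi_N=0$ at which $d_{p^-}$ and $d_{p^+}$ have equal, alternating strict signs. For $s\le0$ we have $p^-(s)\le p(s)\le p^+(s)$, so $d_p(s)$ lies between $d_{p^-}(s)$ and $d_{p^+}(s)$. Hence $d_p$ has a root in each of the $N$ intervals $(\xi_{k-1},\xi_k)$. The converse is immediate.\done

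\medskip
For an interval matrix $[\underline X,\overline X]$, the family $sI-X$ always satisfies (\ref{deg}). Theorem 2 then supplies short certificates of failure.

\head{Theorem 5} It is coNP-complete to decide whether every member of an interval matrix with rational bounds has only real simple eigenvalues.

\pf By Theorem 2, a failure is witnessed by at most four vertex matrices. Verifying it amounts to isolating and comparing the real roots of a bounded number of univariate rational polynomials, and evaluating signs. This takes polynomial time \cite{BPR}. So the problem is in coNP.

For hardness we start from MAX-CUT, as Poljak and Rohn \cite{PR} did for nonsingularity. Let $W$ be the Laplacian of a graph on $l$ vertices. Since $W$ is positive semidefinite,
$$\mu=\max\{y^TWz:\ y,z\in[-1,1]^l\}$$
is four times the size of a maximum cut. Thus it is NP-hard to decide whether $\mu\ge c$ for a given integer $c$. Put
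$$L=1+|c|+\sum_{i,j}|W_{ij}|,\qquad\varepsilon=\frac1{100\,l^2L^3},$$
and let $D_1=\operatorname{diag}(1,\dots,l)$, $D_2=\operatorname{diag}(l+1,\dots,2l)$. The matrices
$$X=\begin{pmatrix}0&1&0&0\\ \varepsilon(c-\frac12)&0&\varepsilon y^T&0\\0&0&-D_1&-D_1WD_2\\ z&0&0&-D_2\end{pmatrix},\qquad y,z\in[-1,1]^l,$$
form an interval matrix of order $2l+2$. A Schur complement gives
$$\chi(s)=\det(sI-X)=\big(s^2-\varepsilon g(s)\big)\prod_{j=1}^{2l}(s+j),$$
where
$$g(s)=c-\tfrac12-\sum_{i,j}y_iW_{ij}z_j\,\frac{i}{s+i}\,\frac{l+j}{s+l+j}.$$

Suppose $\mu\le c-1$. Then $g(0)\ge\frac12$ for all $y,z$, so $\chi(0)<0$. At the points $s=\frac12,-\frac12,\dots,-2l-\frac12$ we have $|g|\le16l^2L$, so $s^2-\varepsilon g>0$. Hence $\chi$ has $2l$ sign changes to the left of $-\frac12$ and two more in $(-\frac12,\frac12)$. Every $\chi$ is aperiodic.

Suppose $\mu\ge c$. Choose $y,z$ with $g(0)\le-\frac12$. At $s=0$ we have $|g|\le L$, $|g'|\le2L$ and $|g''|\le6L$. Summing over the roots $r$ of $\chi$ gives
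\begin{align*}
\sum_r\frac1{r^2}=-\Big(\frac{\chi'}{\chi}\Big)'(0)
&=\sum_{j=1}^{2l}\frac1{j^2}+\Big(\frac{g'^2}{g^2}-\frac{g''}{g}+\frac2{\varepsilon g}\Big)(0)\\
&\le2+16L^2+12L-\frac2{\varepsilon L}<0 .
\end{align*}
So $\chi$ has a nonreal root. The interval matrix therefore has the stated property exactly when $\mu<c$.\done

\head{Remark 4} Theorem 1 and Remark 2 settle the testing dimension for aperiodicity. For real-rootedness, Theorem 3 needs a neighbourhood and Corollary 1 excludes a null set of bounds. The example opening Section 3.2 shows that neither qualification can be dropped. We do not know whether faces of some fixed dimension larger than two decide real-rootedness without exception.

\end{document}
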